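# An Additive Approximation Scheme for the Single-period Unit Commitment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a deterministic approximation scheme for the single-period unit commitment problem with convex quadratic costs, set-up costs, capacities and no minimum output levels. For any $\varepsilon\in(0,1]$, the scheme meets the demand exactly, with an absolute error of at most $\varepsilon$ times the largest set-up cost paid by an optimal solution. In particular, its relative error is at most $\varepsilon$. It takes $\mathcal O(n\log n+\varepsilon^{-\kappa})$ operations on real numbers, where $n$ is the number of generators and $\kappa$ is a large absolute constant. Both error bounds of Gao, Fang, Lu and Xing can therefore be divided by a fixed power of $n$ within their $\mathcal O(n\log n)$ running time. Unless P=NP, the dependence on $1/\varepsilon$ cannot be made polylogarithmic, and the largest set-up cost cannot be replaced by the smallest one or by the duality gap.

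**Keywords:** unit commitment problem, mixed integer quadratic programming, additive approximation scheme, Lagrangian dual, proximity

## 1 Introduction

A basic decision in power generation is which generators to switch on and how to divide the demand among them. For one planning period, this is the single-period unit commitment problem (SPUC):

$$\min\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i=d,\quad 0\le x_i\le u_i,\ i=1,\dots,n, \tag{1.1}$$

where $f_i(0)=0$ and $f_i(x)=q_i(x):=a_ix^2+b_ix+c_i$ for $x>0$. Here $a_i,b_i,c_i\ge0$, $u_i>0$, $n\ge 2$ and $0<d\le\sum_i u_i$. The set-up costs $c_i$ make the problem nonconvex and NP-hard.

Let $f^*$ be the optimal value. A feasible solution of cost $\tilde f$ has absolute error $A_E=\tilde f-f^*$ and, if $f^*>0$, relative error $R_E=A_E/f^*$. Gao, Fang, Lu and Xing [9] gave an $\mathcal O(n\log n)$ algorithm with

$$A_E\le c_{\max},\qquad R_E\le c_{\max}/c_{\min}, \tag{1.2}$$

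where $c_{\max}$ and $c_{\min}$ are the largest and the smallest positive set-up costs. Both bounds are tight for their algorithm. Other related guarantees come from three lines of work: (i) rounding of convex relaxations, (ii) approximation schemes for nonlinear allocation, and (iii) fast knapsack algorithms.

Rounding of convex relaxations rests on the duality gap estimate of Aubin and Ekeland [2]. Udell and Boyd [17] gave a constructive bound which, for one linear constraint, equals the largest nonconvexity of a single term. Recently, Regev et al. [16] bounded the error of a relax-and-round method for a richer unit commitment model, under additional assumptions, by a multiple of the largest generator cost. These bounds have no accuracy parameter.

Fully polynomial-time approximation schemes are known for nonlinear knapsack and supply problems closely related to (1.1), see [8], [10] and [14]. Their error is $\varepsilon f^*$. Notice that adding a common constant to all $b_i$ makes $f^*$ arbitrarily large and changes neither the optimal solutions nor $A_E$. Hence a guarantee of this kind does not imply even the first bound of (1.2).

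For the 0-1 knapsack problem, Chen et al. [5] and Mao [13] obtained relative error $\varepsilon$ in $\tilde{\mathcal O}(n+\varepsilon^{-2})$ time. Chen et al. [6] have since lowered the exponent to that of $(\min,+)$-convolution. To get an error of $\varepsilon$ times one item from these schemes, one runs them with accuracy $\varepsilon/n$, so that $n$ and $1/\varepsilon$ multiply in the running time. They also do not treat variable outputs.

This paper gives an additive approximation scheme, in the sense used by Buchem et al. [4] for load balancing. Fix any optimal solution $x^*$ and let

$$c^*=\max\{c_i\mid x_i^*>0\}.$$

Then $c^*\le\min\{c_{\max},f^*\}$. Without knowing $c^*$, the scheme achieves

$$A_E\le\varepsilon c^*,\qquad R_E\le \varepsilon c^*/f^*\le\varepsilon \tag{1.3}$$

in $\mathcal O(n\log n+\varepsilon^{-\kappa})$ time (Theorems 4 and 5). The constant $\kappa$ is very large, so we also give a simple variant that takes $\mathcal O(n^3\varepsilon^{-1}\log^2(n/\varepsilon))$ time (Theorem 6). We know of no earlier algorithm that guarantees even $A_E\le\varepsilon c_{\max}$ for (1.1) in time polynomial in $n$ and $1/\varepsilon$. As in [9], time counts arithmetic operations, comparisons and square roots of real numbers. Rounding to a grid is done by binary search.

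The idea is to rescale the problem so that one generator can absorb a small surplus cheaply. We then show that, outside a small set of generators, each generator can be convexified, left off, or restricted to two output levels. The remaining two-level problem has a near-optimal solution close to one of a few computable reference sets.

Several tools are borrowed. The relaxation comes from [9, 12], the dynamic program follows Ibarra and Kim [11], and the cancellation of zero-sum cycles is the proximity argument of [7, 15]. Lemma 7, an alternative between dense short sums and values near an arithmetic progression, is of the same type as the inverse theorem in [6, Lemma 3.2]. We need a version that covers all but a few items, and we prove it directly.

Section 2 normalizes the problem. Section 3 describes the structure of near-optimal solutions. Section 4 presents the algorithm, its complexity, its error bounds and their limits. Section 5 concludes.

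## 2 Convex Relaxation and Normalization

A function $\varphi$ on $[0,u]$ is a *fixed-charge quadratic* if it agrees on $(0,u]$ with a convex polynomial $\hat\varphi$ of degree at most two, and its *jump* $\hat\varphi(0)-\varphi(0)$ is nonnegative. Its convex envelope is denoted by $\varphi^{**}$. The *relaxed cost function* of $\varphi_1,\dots,\varphi_n$ is

$$H(z)=\min\Big\{\sum_i\varphi_i^{**}(x_i)\ \Big|\ \sum_i x_i=z,\ 0\le x_i\le u_i\Big\}, \tag{2.1}$$

with $H(z)=+\infty$ if (2.1) is infeasible. We write $\varphi(x)=\sum_i\varphi_i(x_i)$ for a vector $x$, and we call $x_i$ the *load* of generator $i$.

**Lemma 1** ([9, Sections 2 and 3], [12]). *On $[0,\sum_i u_i]$, the function $H$ is convex and continuous, and its $\mathcal O(n)$ quadratic pieces can be listed in $\mathcal O(n\log n)$ time. For each $z$ in this interval,*

$$H(z)=\max_\lambda\Big\{\lambda z+\sum_i\min_x(\varphi_i(x)-\lambda x)\Big\}.$$

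*In the same time one can find a maximizer $\lambda$ and an optimal solution $x$ of (2.1) with the following properties. Every $x_i$ minimizes $\varphi_i^{**}(t)-\lambda t$, and $\varphi_i(x_i)=\varphi_i^{**}(x_i)$ with at most one exception. For the exceptional index, $\varphi_i(x_i)-\varphi_i^{**}(x_i)$ is at most the jump of $\varphi_i$, and $\varphi_i(t)-\lambda t$ has a minimizer larger than $x_i$.*

The vector $x$ is the one produced before Step 7 of the algorithm in [9]. The pieces of $H$ are read off from the piecewise linear sum of subdifferentials described there. The present form follows by adding a constant to each function and a common linear term to all of them.

We first locate the scale of $c^*$. Let SPUC$(C)$ be problem (1.1) restricted to the generators with $c_i\le C$, and let $f^*(C)$ be its optimal value. Throughout, $r\ge2$ is an integer parameter.

**Lemma 2.** *In $\mathcal O(n\log n+\log(1/\varepsilon))$ time one can list at most $1+\log_r(4n/\varepsilon)$ numbers $C\ge0$, one of which satisfies*

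$$C\le rc^*\quad\text{and}\quad f^*(C)\le f^*+\varepsilon c^*/2. \tag{2.2}$$

Proof: Put $\theta=\varepsilon/(4n)$. For each $i$ with $c_i>0$, let $H_i$ be the relaxed cost function of the set $\mathcal I_i=\{k\mid c_k\le\theta c_i\}$, and let

$$Q_i=\min_{0\le x\le u_i}\{q_i(x)+H_i(d-x)\}.$$

Call $i$ *essential* if $H_i(d)=+\infty$ or $H_i(d)-Q_i>\theta c_i$. Let $\bar C$ be the largest set-up cost of an essential generator, or $0$ if there is none.

By Lemma 1, $f^*\le Q_i+\theta c_i$. Thus $f^*<H_i(d)$ for essential $i$, and $x^*$ uses a generator outside $\mathcal I_i$. Hence $c^*>\theta\bar C$ whenever $\bar C>0$.

Next we show that $f^*(\bar C)\le f^*+\varepsilon c^*/2$. Start from $x=x^*$, and let $i$ be a running generator with the largest set-up cost. If $c_i>\bar C$, then $i$ is not essential. Let $z\le d-x_i$ be the total load on $\mathcal I_i$. Switch $i$ off and distribute the load $z+x_i$ over $\mathcal I_i$ by Lemma 1, which is possible since $H_i(d)$ is finite. By convexity, the cost rises by at most

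$$H_i(z+x_i)-H_i(z)+\theta c_i-q_i(x_i)\le H_i(d)-H_i(d-x_i)-q_i(x_i)+\theta c_i\le2\theta c_i.$$

Only generators with smaller set-up costs are switched on. Hence at most $n$ such steps, each with $c_i\le c^*$, lead to a solution of SPUC$(\bar C)$. The total loss is at most $2n\theta c^*=\varepsilon c^*/2$.

If $\bar C=0$, list only $0$. Otherwise list the numbers $\bar Cr^{-t}\ge\theta\bar C$, $t=0,1,\dots$. If $c^*\ge\bar C$, then $\bar C$ satisfies (2.2). If $c^*<\bar C$, then the smallest listed number that is at least $c^*$ does.

For the running time, note that $H_i(d)$ and $Q_i$, when finite, are maxima of $\lambda d$ minus a sum of conjugates of the functions $f_k$ and $q_i|_{[0,u_i]}$. Each conjugate is piecewise quadratic with at most two breakpoints. Keep a balanced tree over all breakpoints, and store in each node the sum of the coefficient changes of the active functions below it. Activating or deactivating a function takes $\mathcal O(\log n)$ time, and so does maximizing by a descent on the sign of the derivative. The sets $\mathcal I_i$ grow with $c_i$, so $\mathcal O(n)$ such operations suffice. □

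A *normalized instance* consists of at most $n$ fixed-charge quadratics $h_i$ and a demand $d$, with $0<u_i\le1$ and $0\le h_i\le\hat h_i\le2$ on $[0,u_i]$. A feasible solution $x^\circ$ of it is a *reference solution* if

$$h(x^\circ)\le1\quad\text{and}\quad\max_i x_i^\circ\ge1/r.$$

**Lemma 3.** *Let $C>0$ and let SPUC$(C)$ be feasible. In $\mathcal O(n\log n)$ time one can either solve it or construct at most $1+\log_r n$ normalized instances with the following properties. Their feasible solutions correspond to feasible solutions of SPUC$(C)$, with cost differences multiplied by $C$. In one of them, a reference solution corresponds to an optimal solution of SPUC$(C)$.*

Proof: Take $\lambda$ from Lemma 1 for SPUC$(C)$ and put

$$h_i(x)=\big(f_i(x)-\lambda x-\min_t(f_i(t)-\lambda t)\big)/C\ \ge0.$$

For feasible $x$ we have $f(x)=H(d)+Ch(x)$. By Lemma 1, an optimal solution $x^\circ$ therefore has $h(x^\circ)\le1$. The jump of $h_i$ is at most $1$, so $x_i^\circ$ lies in the interval $J_i=\{x\in[0,u_i]\mid\hat h_i(x)\le2\}$.

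Let $\ell_i=\min J_i$ and $d'=d-\sum_i\ell_i$. If $d'=0$, then $x^\circ=\ell$. Otherwise $\max_i(x_i^\circ-\ell_i)\in[d'/n,d']$. This maximum then lies in $(D/r,D]$ for one of the numbers $D=d'r^{-t}\ge d'/n$, $t=0,1,\dots$. For each such $D$, take the demand $d'/D$ and the functions $x\mapsto h_i(\ell_i+Dx)$ on $[0,\min\{1,|J_i|/D\}]$. Generators for which $J_i$ is a single point are fixed there and dropped. □

In a normalized instance, call $y\in\prod_i[0,u_i]$ *admissible* if $\sum_iy_i\ge d$ and $\max_iy_i\ge1/r$. Its *price* is

$$\pi(y)=h(y)+2r\Big(\sum_iy_i-d\Big). \tag{2.3}$$

A reference solution is admissible and has $\pi(x^\circ)=h(x^\circ)$.

**Lemma 4.** *If $y$ is admissible and $\pi(y)\le2$, then lowering its largest coordinate by $s=\sum_iy_i-d$ gives a feasible solution $x$ with $h(x)\le\pi(y)$.*

Proof: Let $y_j$ be the largest coordinate. By (2.3), $s\le1/r\le y_j$. Convexity gives

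$$h_j(y_j-s)\le\hat h_j(y_j)+\frac{s}{y_j}\big(\hat h_j(0)-\hat h_j(y_j)\big)\le h_j(y_j)+2rs.\qquad\square$$

## 3 Structure of Near-optimal Solutions

Fix a feasible normalized instance and a number $\delta$ such that

$$1/\delta\ \text{is an integer exceeding } r,\ \log n\ \text{and a sufficiently large absolute constant.} \tag{3.1}$$

All constants in $\mathcal O(\cdot)$ are absolute. The error estimates below assume that a reference solution $x^\circ$ exists. The constructions and their running times do not.

Let $p(t)=td+\sum_i\min_x(h_i(x)-tx)$, let $\lambda$ be its maximizer from Lemma 1, and let $\tau$ be the point of $[-1,1]$ nearest to $\lambda$. Define

$$g_i(x)=h_i(x)-\tau x-\min_t(h_i(t)-\tau t).$$

Then $0\le g_i\le\hat g_i\le3$ and

$$\pi(y)=g(y)+p(\tau)+(2r+\tau)\Big(\sum_iy_i-d\Big). \tag{3.2}$$

Concavity gives $p(\tau)\ge p(0)\ge0$. Since $g(x^\circ)+p(\tau)=h(x^\circ)$, we get $g(x^\circ)\le1$ and $p(\tau)\le1$.

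**Lemma 5.** *In $\mathcal O(n\log n)$ time one can find $\bar x$ with $g(\bar x)=0$ and $|\sum_i\bar x_i-d|\le1$, such that $\sum_i\bar x_i\ge d$ if $\tau<1$.*

Proof: If $\tau=\lambda$, take the vector of Lemma 1 and raise its exceptional coordinate to a zero of $g_i$. Otherwise, let $\bar x_i$ be any zero of $g_i$. Minimizers of $h_i^{**}(x)-tx$ are nondecreasing in $t$. Hence $\sum_i\bar x_i\le d$ if $\lambda>1$, and $\sum_i\bar x_i\ge d$ if $\lambda<-1$. In both cases $1\ge p(\tau)=h(\bar x)+|\sum_i\bar x_i-d|$. □

Let $m_i$ minimize $\hat g_i$ on $[0,u_i]$, with $m_i=\bar x_i$ if $\bar x_i>0$. Thus $\bar x_i\in\{0,m_i\}$. We divide the generators into three classes:

- generator $i$ is *costly* if $\hat g_i(m_i)>\delta$, in which case $\bar x_i=0$;
- it is *soft* if $\hat g_i(m_i)\le\delta$ and $m_i\le\delta$;
- it is a *block* generator if $\hat g_i(m_i)\le\delta$ and $m_i>\delta$.

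Write $\hat g_i(u_is)=\gamma_{i2}s^2+\gamma_{i1}s+\gamma_{i0}$. Interpolation at $s=0,\frac12,1$ shows that $\gamma_{i2}\le12$ and that the derivative in $s$ lies in $[-12,12]$ for $s\in[0,1]$. In particular, the leading coefficient $\sigma_i$ of $\hat g_i$ is at most $12/\delta^2$ for a block generator. A block generator is *interior* if $m_i<u_i$, and then $\hat g_i(x)=\hat g_i(m_i)+\sigma_i(x-m_i)^2$.

Put $N=\delta^{-3}$ and $\eta=\delta^5$. The *profile* of $i$ records its class, whether it is interior, and the numbers $\gamma_{i0},\gamma_{i1},\gamma_{i2},g_i(0),u_i,m_i$ rounded down to multiples of $\eta$. If $i$ and $k$ have the same profile and $u_i,u_k\ge\delta$, then for $x\in[0,u_i]$ and $x'\in[0,u_k]$ with $|x-x'|\le\eta$,

$$|\hat g_i(x)-\hat g_k(x')|\le3\eta+12\Big|\frac{x}{u_i}-\frac{x'}{u_k}\Big|\le\frac{27\eta}{\delta}. \tag{3.3}$$

The *kernel* $\mathcal K$ contains the $12N$ generators of largest capacity from each profile, or all of them if there are fewer. Thus $|\mathcal K|\le\delta^{-\mathcal O(1)}$. We merge the soft generators outside $\mathcal K$ into one generator, numbered $0$. Its cost $g_0$ is the relaxed cost function of their functions $g_i$, and $\bar x_0$ is the sum of their $\bar x_i$. The function $g_0$ is convex and nonnegative, and $g_0(\bar x_0)=0$.

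**Theorem 1.** *If a reference solution $x^\circ$ exists, then the merged instance has a load vector $x$ such that:*

*(i) $d\le\sum_ix_i\le d+\delta$ and $g(x)\le g(x^\circ)+\mathcal O(\delta)$;*

*(ii) $x_j\ge1/r$ for some $j\in\mathcal K$, and $|x_0-\bar x_0|\le2$;*

*(iii) outside $\mathcal K$, every costly generator is off and every block generator has $x_i\in\{0,m_i\}$.*

Proof: We modify $x=x^\circ$ in five steps. Each raises the cost by $\mathcal O(\delta)$, so $g(x)\le2$ after each step. The first four preserve the total load. To *reset* $i$ means to put $x_i=\bar x_i$, which never raises the cost.

*Step 1.* Let $x_k\ge1/r$. If $k\in\mathcal K$, put $j=k$. Otherwise take $j\in\mathcal K$ with the same profile, so that $\delta\le u_k\le u_j\le u_k+\eta$. Replace $(x_j,x_k)$ by

$$\big(x_k+\max\{0,x_j-u_k\},\ \min\{x_j,u_k\}\big).$$

The capacities are respected, and the two loads are exchanged up to $\eta$. By (3.3) and $|g_j(0)-g_k(0)|\le\eta$, the cost rises by $\mathcal O(\eta/\delta)$. From now on $x_j$ is never lowered. Pass to the merged instance, which does not raise the cost. By Lemma 5, whenever the total load is $d$,

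$$\Big|\sum_{i\ne j}(x_i-\bar x_i)\Big|\le2. \tag{3.4}$$

*Step 2.* While $|x_0-\bar x_0|>2$, some $i\notin\{0,j\}$ deviates from $\bar x_i$ in the opposite direction, by (3.4). Reset $i$ and move $x_0$ toward $\bar x_0$ by the same amount. The cost does not rise, since $g_0$ is convex. From now on $|x_i-\bar x_i|\le2$ for all $i$, including $0$.

*Step 3.* Call a block generator $i\ne j$ *short* if $0<x_i<m_i$, and call $m_i-x_i$ its shortfall. Suppose that the total shortfall exceeds $3$. Then some $i\ne j$ has $x_i>\bar x_i$, for otherwise every short generator has $\bar x_i=m_i$ and (3.4) fails. Reset this $i$. The total load falls by at most $2$, and the total shortfall remains above $2$. Restore the load by raising short generators toward their $m_i$, which does not raise the cost. Each repetition reduces the number of indices with $x_i\ne\bar x_i$, so eventually the total shortfall is at most $3$.

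Now consider the short generators with shortfall below $\delta^3$. Redistribute their total shortfall as numbers $s_i\in[0,\delta^3]$ minimizing $-\sum_i\hat g_i'(m_i)s_i$, with at most one $s_i$ strictly between the bounds. Since

$$\hat g_i(m_i-s)=\hat g_i(m_i)-\hat g_i'(m_i)s+\sigma_is^2,$$

the cost rises by at most $\sum_i\sigma_is_i^2\le36\delta$. At most $3N+1$ generators are now short.

*Step 4.* Let $E$ be the set of interior generators $i\ne j$ with $x_i\ge m_i$. If $|E|<N$, do nothing. Suppose that $|E|\ge N$.

We claim that $\tau<1$. If $\tau=1$, put $s=\delta^2/24$. Every $i\in E$ then satisfies

$$h_i(x_i)\ge\hat h_i(x_i)-\hat h_i(m_i-s)\ge s-\sigma_is^2\ge\delta^2/48.$$

On the other hand, charge generator $0$ by the relaxed cost function of its functions $h_i$. The total $h$-cost is then a sum of nonnegative terms and equals $g(x)+p(\tau)\le3$. Thus $|E|\le144/\delta^2<N$, a contradiction.

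Hence $\sum_i\bar x_i\ge d$. Lower every $i\in E$ to $m_i$. Then reset generators with $x_i<\bar x_i$, possibly including $0$ and $j$, one at a time until the total load is at least $d$. The surplus is at most $2$. Remove it by lowering $N$ members of $E$ equally. This costs at most $N(12/\delta^2)(2/N)^2=48\delta$.

After this step, either $|E|<N$ or no block generator other than $j$ exceeds its $m_i$. In both cases at most $4N+1$ block generators $i\ne j$ have $x_i\notin\{0,m_i\}$.

*Step 5.* At most $2/\delta$ costly generators are on, so at most $5N$ generators violate (iii). Each violator $k$ shares its profile with $12N$ kernel generators, all of capacity at least $u_k$. Among these we seek a partner $i\ne j$ as follows.

- If $k$ is costly, we require $x_i=0$. This excludes at most $2/\delta$ candidates.
- If $k$ is a block generator with $x_k>m_k$, we require $x_i=0$. Here the profile is interior and $|E|<N$, so at most $5N+1$ candidates are excluded.
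- If $k$ is short, we require $x_i\in\{0,m_i\}$. This excludes at most $4N+1$ candidates.

At least $5N$ candidates remain in each case, so the partners can be chosen distinct. If $x_i=0$, replace $(x_i,x_k)$ by $(u_ix_k/u_k,\,0)$. This costs at most $4\eta$. If $x_i=m_i>0$, replace $(x_i,x_k)$ by $(\max\{0,x_k+m_i-m_k\},\,m_k)$. This costs at most $54\eta/\delta$, by (3.3) and $g_i\le\hat g_i$. Each replacement raises the total load by an amount in $[0,\eta]$. Since $5N\eta=5\delta^2$, all assertions follow. □

Let $\mathcal B$ be the set of block generators outside $\mathcal K$. By Theorem 1, each of them either stays at $\bar x_i$ or switches to the other point of $\{0,m_i\}$. We regard a switch as an *item* with *value* $v_i=m_i-2\bar x_i$ and *cost* $e_i=g_i(m_i-\bar x_i)$. Put $\xi=1/(|\mathcal K|+4+1/\delta)$. Then $\xi\le|v_i|\le1$ and $0\le e_i\le3$. The set $M$ of switches made in Theorem 1 satisfies

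$$e(M)\le2,\qquad|v(M)|\le1/\xi. \tag{3.5}$$

Here $v(M)=\sum_{i\in M}v_i$, and for a vector $y$ we write $v(y)=\sum_iv_iy_i$. The set $M$ may still have order $n$ members. The next three lemmas deal with this difficulty.

**Lemma 6.** *Any finite family of nonzero integers in $[-P,P]$, where $P$ is an integer, can be partitioned into cycles and a rest. Each cycle has at most $2P$ members and sum zero. The rest has fewer than $2P$ positive members or fewer than $2P$ negative members.*

Proof: Suppose that there are $2P$ members of each sign. Pick $2P$ members in turn, taking a positive one exactly when the running sum is nonpositive. The $2P+1$ running sums lie in $\{1-P,\dots,P\}$, so two coincide. Remove the members between them and repeat. □

**Lemma 7.** *Let $\omega\le\xi/4$ with $1/\omega$ an integer. Put $W=128/(\omega\xi^3)$, $L=4W/\xi$ and $N_0=6LW/\xi$. If $M\subseteq\mathcal B$ and $|v(M)|\le1/\xi$, then one of the following holds.*

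*(i) Some subset of $M$ with at most $N_0$ items has value in $[v(M),v(M)+\xi]$.*

*(ii) There are positive integers $l\le L$ and $\nu\le2/\xi$ such that $\alpha=l/(\nu L)\ge\xi/2$ and all but at most $N_0$ items of $M$ have values within $\omega$ of $\alpha\mathbb Z$.*

Proof: Round the values away from zero to multiples of $1/L$. Call a rounded value *frequent* if at least $W$ items of $M$ have it. At most $2LW$ items have other rounded values. If the frequent values do not have both signs, then $|M|\le2LW+(2LW+1/\xi)/\xi\le N_0$, and (i) holds. So let $w^+>0>w^-$ be frequent.

Build a set $X$ on the circle $\mathbb R/w^+\mathbb Z$, starting from $\{0\}$. As long as some $x+w$, with $x\in X$ and $w$ frequent, is farther than $\xi/2$ from $X$, add it to $X$. Let $\nu$ be the final size of $X$. Its points are more than $\xi/2$ apart and $w^+\ge\xi$, so $\alpha=w^+/\nu\ge\xi/2$ and $\nu\le2/\xi$.

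For every $x\in X$ and frequent $w$ there is now a point $\phi_w(x)\in X$ with

$$x+w-\phi_w(x)\equiv s(x,w)\pmod{w^+},\qquad|s(x,w)|\le\xi/2. \tag{3.6}$$

Suppose first that $|s(x,w)|<\omega/2$ for all $x$ and $w$. Then each $\phi_w$ is injective, hence a permutation of $X$. Summing (3.6) over $x$ gives $\nu w\equiv\sum_xs(x,w)$. Thus every frequent $w$ is within $\omega/2$ of $\alpha\mathbb Z$. Since $1/L\le\omega/2$, (ii) holds.

Otherwise some $s=s(x,w)$ has $\omega/2\le|s|\le\xi/2$. Every point of $X$ is represented by a sum of fewer than $\nu$ frequent values. Hence $s$ is an integer combination $\sum_wz_ww$ of frequent values with

$$\sum_w|z_w|\le2\nu+2\nu/\xi\le8/\xi^2.$$

Form a multiset with $4|z_w|/\omega$ copies of each $w$. It has at most $W\xi/4$ members. Add at most $W/2$ copies of $w^+$ or of $w^-$ to bring its sum $T_0$ within $1$ of $v(M)$. There is an integer $t$ with $|t|\le4/\omega$ and

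$$T_0+ts\in[v(M)+\xi/4,\ v(M)+3\xi/4].$$

Change the multiplicity of each $w$ by $tz_w$. The multiplicities stay nonnegative and total at most $W$, so the copies can be realized by distinct items of $M$. Undoing the rounding changes the sum by at most $W/L=\xi/4$. This gives (i). □

A vector indexed by a sorted list is a *window* if it equals $1$ on a run of consecutive positions, is fractional on at most the two neighboring positions, and is $0$ elsewhere.

**Lemma 8.** *Let a nonempty set $Z$ of at most $n$ items be divided into at most $\Gamma$ groups. Suppose that the items of a group have a common cost and a common label $k_i\ne0$, and are stored in order of value, with prefix sums and a list of the distinct values. For given $K$ and $B$ let*

$$\mathcal P=\{y\in[0,1]^Z\mid k(y)=K,\ e(y)\le B\}.$$

*In time polynomial in $\Gamma$ and $\log n$, one can decide whether $\mathcal P$ is empty and, if it is not, find the minimum $v^-$ and the maximum $v^+$ of $v$ on $\mathcal P$. In the same time, for any $s\in[v^-,v^+]$, one can describe a point $y\in\mathcal P$ with $v(y)=s$ that is a window in every group.*

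Proof: The constraints involve only the mass $\sum y_i$ of each group. Finding feasible masses in prescribed intervals amounts to intersecting a sum of $\Gamma$ segments in the plane with a half-line or a point. This takes time polynomial in $\Gamma$.

If $\mathcal P\ne\emptyset$, then by linear programming duality $v^+$ is the minimum over $\beta\in\mathbb R$ and $\mu\ge0$ of

$$\Phi(\beta,\mu)=\beta K+\mu B+\sum_{i\in Z}\max\{0,\ v_i-\beta k_i-\mu e_i\}.$$

Prefix sums evaluate $\Phi$ in $\mathcal O(\Gamma\log n)$ time. For fixed $\mu$, the minimum over $\beta$ is attained at a breakpoint. So some minimizer satisfies $\beta k_i+\mu e_i=v_i$ for some $i$.

For a group with label $k$ and cost $e$, let $\psi(t)$ be the minimum of $\Phi$ on the half-line $\beta k+\mu e=t$, $\mu\ge0$. It is attained at $\mu=0$ or at a breakpoint. The breakpoints coming from each group appear in sorted order, so one binary search per group evaluates $\psi(t)$. The function $\psi$ is convex, so a further binary search minimizes it over the distinct values of the group. Trying all groups gives an optimal $(\beta,\mu)$.

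Complementary slackness confines each mass to an interval, and requires $e(y)=B$ if $\mu>0$. Find such masses and fill each group from its largest values. This gives a maximizer. A minimizer is found symmetrically.

A convex combination of these two points has value $s$. In each group, slide a window of the same mass from one end to the other. Its value increases continuously from the least to the greatest value possible for that mass. Binary search and linear interpolation give the position at which it matches the convex combination. □

**Theorem 2.** *In $\mathcal O(n\log(n/\xi))+\xi^{-\mathcal O(1)}$ time one can construct $\xi^{-\mathcal O(1)}$ pairs $(Y,F)$ of subsets of $\mathcal B$, with $|F|\le\xi^{-\mathcal O(1)}$, having the following property. For every $M$ satisfying (3.5), there are a pair $(Y,F)$ and a set $M'$ that agrees with $Y$ outside $F$ such that*

$$v(M)\le v(M')\le v(M)+5\xi,\qquad e(M')\le e(M)+6\xi.$$

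*Each $Y$ is given implicitly, together with $v(Y)$, $e(Y)$ and $Y\cap F$.*

Proof: Round every cost up to the form $(\xi/n)(1+\xi)^t$ with an integer $t\ge0$. This raises $e(M)$ by at most $3\xi$, and we use the rounded costs below. Since $\log n\le1/\xi$, there are $\mathcal O(\xi^{-2})$ possible rounded costs. Sort the items of each rounded cost by value. Store the distinct values, and the prefix sums of the values and of the true costs.

Put $P=3/\xi$, let $\Gamma$ be $2P$ times the number of possible rounded costs, and put

$$\rho=2P+2P^2+2\Gamma P+2\Gamma,\qquad\omega=\xi/\rho.$$

Take $N_0$ from Lemma 7 and put $N_1=N_0+3/\omega$, $N_2=N_1+\rho$ and $V=N_1+1/\xi$. All these numbers, and $1/\omega$, are at most $\xi^{-\mathcal O(1)}$.

*The sets $Y$.* One of them is $\emptyset$. For the others, take each $\alpha$ allowed in Lemma 7(ii). Let $Z$ consist of the items with $e_i\le\omega$ and $|v_i-\alpha k_i|\le\omega$ for some integer $k_i$. This label is unique, has the sign of $v_i$, and satisfies $1\le|k_i|\le P$. Hence $Z$ splits into at most $\Gamma$ groups as in Lemma 8, each an interval of a sorted list.

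If $Z\ne\emptyset$, apply Lemma 8 for every integer $K$ with

$$|K|\le P\big(2P+(V+1+2P)/\xi\big) \tag{3.7}$$

and every multiple $B$ of $\xi$ in $[0,4]$. Use $s=v^+$ and every multiple $s$ of $\xi$ in $[v^-,v^+]$ with $|s|\le V+2$. Each resulting $y$ gives a set $Y=\{i\mid y_i=1\}$.

We claim that some set $M''$ differs from one of the sets $Y$ in at most $N_2$ items and satisfies

$$v(M)\le v(M'')\le v(M)+4\xi,\qquad e(M'')\le e(M)+3\xi. \tag{3.8}$$

In case (i) of Lemma 7, take $Y=\emptyset$. In case (ii), use the corresponding $\alpha$. Since $e(M)\le3$, we have $|M\setminus Z|\le N_1$, so we may assume $Z\ne\emptyset$. Let $M_1=M\cap Z$ and $T=v(M_1)$, so that $|T|\le V$.

*Bounding the total label.* Apply Lemma 6 to the labels of $M_1$. Each cycle has a value of at most $2P\omega\le\xi$ in modulus. Suppose that the value of the rest exceeds $V+1$ in modulus. Delete its items one at a time until that modulus first falls to $V+1$ or below. The sign is unchanged and the modulus still exceeds $V$. Thus $T$ lies between the value of the reduced rest alone and its value together with all cycles. Adding the cycles one at a time, we meet a set of value in $[T,T+\xi]$, and we replace $M_1$ by that subset.

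In either case $v(M_1)\in[T,T+\xi]$, and the value of the rest is at most $V+1$ in modulus. The rest has fewer than $2P$ items of one sign, hence at most $2P+(V+1+2P)/\xi$ items in all. Therefore $K=k(M_1)$ satisfies (3.7).

*Moving toward a window vector.* Choose $B\in[e(M_1)+\xi,\ e(M_1)+2\xi]$. The indicator vector $\chi$ of $M_1$ lies in $\mathcal P$. Let $y$ be any vector constructed for $(\alpha,K,B)$. It has at most $2\Gamma$ fractional coordinates. Consequently the integers $(y_i-\chi_i)k_i$, over all $i$ with $y_i=1-\chi_i$, have a sum of modulus at most $2\Gamma P$. Apply Lemma 6 to them. The rest has at most $2P+2P^2+2\Gamma P$ members.

Change $\chi_i$ to $y_i$ on all cycles, and call the resulting set $M_2$. Then $k(M_2)=K$, and $M_2$ differs from $y$ in at most $\rho$ coordinates. Since $e_i\le\omega$ and $|v_i-\alpha k_i|\le\omega$ on $Z$,

$$|e(M_2)-e(y)|\le\xi,\qquad|v(M_2)-v(y)|\le\xi. \tag{3.9}$$

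In particular, $e(M_2)\le e(M_1)+3\xi$. It remains to choose $y$ so that

$$v(M_1)\le v(M_2)\le v(M_1)+3\xi. \tag{3.10}$$

If $v^+\ge v(M_1)+2\xi$, choose $s\in[v(M_1)+\xi,\ v(M_1)+2\xi]$. Then (3.10) follows from (3.9).

Otherwise choose $s=v^+$, so that (3.9) gives the upper bound in (3.10). Let $(\beta,\mu)$ minimize $\Phi$. By complementary slackness, $(y_i-\chi_i)(v_i-\beta k_i-\mu e_i)\ge0$ for every $i$. Summing over the cycles gives

$$v(M_2)-v(M_1)\ge\mu\big(e(M_2)-e(M_1)\big).$$

If $\mu>0$, then $e(y)=B$, and so $e(M_2)\ge B-\xi\ge e(M_1)$. Hence the right-hand side is nonnegative, and (3.10) holds. The set $M''=(M\setminus Z)\cup M_2$ proves the claim.

*The sets $F$.* Cut each sorted list into cells according to intervals of values of length $\xi/N_2$. Given $Y$, let $F$ contain from each cell the $N_2$ largest items outside $Y$ and the $N_2$ smallest items in $Y$, or all such items if there are fewer. Since $Y$ is a union of at most $\Gamma$ intervals of the lists, $F$, $v(Y)$ and $e(Y)$ are found in $\xi^{-\mathcal O(1)}$ time.

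In each cell, $M''$ adds some items to $Y$ and removes others. Add instead equally many of the largest items outside $Y$, and remove equally many of the smallest items in $Y$. The resulting set $M'$ agrees with $Y$ outside $F$ and has the same rounded cost as $M''$. Moreover $0\le v(M')-v(M'')\le\xi$. Together with (3.8) and the initial rounding, this proves the theorem. □

## 4 Approximation Algorithm

Only a few decisions are now left open. They are made by a dynamic program of the type in [11].

**Lemma 9.** *Suppose that $m$ lists, each of at most $l$ options, are given. Each option has a load and a price, some options are marked, and prices within a list differ by at most $\Pi$. Consider the choices of one option per list that reach at least a given total load and include a marked option. If such a choice exists, one whose total price is within $\delta$ of the minimum can be found in $\mathcal O(m^2l(1+m\Pi/\delta))$ time.*

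Proof: Subtract the least price within each list and round up to multiples of $\delta/m$. Process the lists in turn. For each bound on the total rounded price, store the largest attainable load, both with and without the requirement of a marked option. A table has $\mathcal O(m(1+m\Pi/\delta))$ entries. Loads are kept exactly, and rounding changes any total price by at most $\delta$. □

**Theorem 3.** *There are absolute constants $\kappa_0,\kappa_1$ and a procedure with the following property. Given a feasible normalized instance and $\delta$ satisfying (3.1), it runs in $\mathcal O(n\log(n/\delta)+\delta^{-\kappa_0})$ time. If a reference solution $x^\circ$ exists, it returns an admissible $y$ with*

$$\pi(y)\le h(x^\circ)+\kappa_1r\delta.$$

Proof: Compute $\bar x$, $\mathcal K$, $g_0$ and the pairs of Theorem 2. For each pair $(Y,F)$, fix the generators of $\mathcal B\setminus F$ according to $Y$, and leave the costly generators outside $\mathcal K$ off. Give the other generators the following options.

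- A generator $i\in F$ has the loads $0$ and $m_i$.
- A generator $i\in\mathcal K$ has all multiples of $\xi^2u_i$ in $[0,u_i]$. Those that are at least $1/r$ are marked.
- Generator $0$ has the points of $\bar x_0+\delta\mathbb Z$ and the points $z_t=\max\{z\mid g_0(z)\le t\delta\}$, $t=0,\dots,2/\delta$. Only points with $|z-\bar x_0|\le2$ and $g_0(z)\le2$ are kept.

In accordance with (3.2), load $z$ on generator $i$ has price $g_i(z)+(2r+\tau)z$. Apply Lemma 9 to the demand left by the fixed generators. Over all pairs, keep the choice with the least value of (3.2). Since $1/\xi\le\delta^{-\mathcal O(1)}$ and $\log n\le1/\delta$, all pairs together take $\delta^{-\mathcal O(1)}$ time.

To bound the price, take $x$ from Theorem 1. Replace its set of switches by the set $M'$ of Theorem 2, and round the kernel loads up to their grids. Replace $x_0$ by the smaller of $z_t$, where $t=\lceil g_0(x_0)/\delta\rceil$, and the least point of $\bar x_0+\delta\mathbb Z$ that is at least $x_0$. By convexity, the new point costs at most $t\delta\le2$, so it is an option. None of these three changes lowers the total load, and each raises load and cost by $\mathcal O(\delta)$. Generator $j$ receives a marked option. Hence the choice that is kept has price at most $h(x^\circ)+\mathcal O(r\delta)$.

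Finally, expand this one choice into a vector $y$. Distribute the load of generator $0$ by Lemma 1, and raise the exceptional load $x_i$, if there is one, to $\max\{x_i,m_i\}$. The load rises by at most $\delta$, since $i$ is soft. The function $z\mapsto\hat g_i(\max\{z,m_i\})-\hat g_i(m_i)$ is a convex minorant of $g_i$. Hence the new cost of $i$ is at most $g_i^{**}(x_i)+\delta$, and the price rises by $\mathcal O(r\delta)$. □

We may take $\kappa_0$ to be a positive integer. Put $\kappa=3\kappa_0$. Let $\kappa_2\ge2\kappa_1$ be an integer constant large enough that the number $\delta$ below satisfies (3.1).

**Additive Approximation Scheme (AAS):**

Step 1: Input the instance and $\varepsilon\in(0,1]$. Set $r=\max\{2,\lceil1/\varepsilon\rceil,\lceil n^{1/\kappa}\rceil\}$ and $\delta=1/(\kappa_2r^3)$.

Step 2: List the numbers $C$ of Lemma 2, and discard those for which SPUC$(C)$ is infeasible. If $C=0$, solve the convex problem SPUC$(0)$ by Lemma 1 and record its solution.

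Step 3: For each $C>0$, apply Lemma 3. If it solves SPUC$(C)$, record the solution. Otherwise keep those of its normalized instances that are feasible.

Step 4: Run the procedure of Theorem 3 on each normalized instance. If it returns an admissible $y$ with $\pi(y)\le2$, apply Lemma 4 and record the corresponding solution of (1.1).

Step 5: Output the cheapest recorded solution $\tilde x$.

**Theorem 4.** *AAS runs in $\mathcal O(n\log n+\varepsilon^{-\kappa})$ time.*

Proof: By the choice of $r$, both $\log_r(4n/\varepsilon)$ and $\log_rn$ are bounded by constants. Steps 2 and 3 therefore take $\mathcal O(n\log n+\log(1/\varepsilon))$ time and produce $\mathcal O(1)$ instances. In Step 4, we have $\delta^{-\kappa_0}=\mathcal O(r^\kappa)=\mathcal O(n+\varepsilon^{-\kappa})$. Also $n\log(n/\delta)=\mathcal O(n\log n+1/\varepsilon)$, because $n\ln(1/\varepsilon)\le n\ln n+1/\varepsilon$. □

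**Theorem 5.** *The output $\tilde x$ of AAS is feasible for (1.1), and*

$$A_E\le\varepsilon c^*.$$

*If $f^*>0$, then $R_E\le\varepsilon c^*/f^*\le\varepsilon$.*

Proof: Every recorded solution is feasible. Take $C$ satisfying (2.2). If SPUC$(C)$ is solved exactly in Step 2 or 3, we are done. Otherwise consider the normalized instance whose reference solution $x^\circ$ corresponds to an optimal solution of SPUC$(C)$. Theorem 3 gives $\pi(y)\le h(x^\circ)+1/(2r^2)\le2$. By Lemmas 3 and 4, a solution is recorded whose cost is at most

$$f^*(C)+\frac{C}{2r^2}\le f^*+\frac{\varepsilon c^*}{2}+\frac{c^*}{2r}\le f^*+\varepsilon c^*.$$

The bound on $R_E$ follows from $c^*\le f^*$. □

**Remark 1.** *With $\varepsilon=n^{-1/\kappa}$, AAS runs in $\mathcal O(n\log n)$ time and gives $A_E\le n^{-1/\kappa}c^*$ and $R_E\le n^{-1/\kappa}$. If some optimal solution pays no set-up cost, then $\tilde x$ is optimal.*

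We have not tried to reduce $\kappa$. If a higher power of $n$ is acceptable, Section 3 can be bypassed.

**Theorem 6.** *The guarantees of Theorem 5 can also be achieved in $\mathcal O(n^3\varepsilon^{-1}\log^2(n/\varepsilon))$ time.*

Proof: Run AAS with $r=2$ and $\delta=\varepsilon/4$, which produces $\mathcal O(\log^2(n/\varepsilon))$ normalized instances. Replace the procedure in Step 4 by the dynamic program of Lemma 9, with one list per generator. One option is load $0$, with price $h_i(0)$ rounded up to a multiple of $\delta/n$. For each integer $0\le t\le\lceil6n/\delta\rceil$ for which it exists, a further option is the load

$$w_i(t)=\max\{z\in[0,u_i]\mid\hat h_i(z)+4z\le t\delta/n\},$$

with price $t\delta/n$. Loads of at least $1/2$ are marked. No further rounding is needed, and the listed prices bound the true prices $h_i(z)+4z$ from above. Each $x_i^\circ$ can be replaced by an option with no smaller load and an extra price of at most $\delta/n$. So we obtain an admissible $y$ with $\pi(y)\le h(x^\circ)+\delta$. The final error is at most $\varepsilon c^*/2+2c^*\delta=\varepsilon c^*$.

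The tables have $\mathcal O(n^2/\delta)$ entries. The sequence $w_i$ is concave and nondecreasing, and its marked terms form a suffix. Each generator therefore requires $\mathcal O(1)$ $(\max,+)$-convolutions of a finite sequence with a concave sequence. Such a convolution takes time linear in the two lengths by matrix searching [1], see [3]. One instance thus takes $\mathcal O(n^3/\varepsilon)$ time. □

The last result shows that three natural strengthenings of (1.3) are unlikely. It concerns rational inputs on a Turing machine.

**Theorem 7.** *Let $\Lambda\ge1$ be a fixed integer. Unless P=NP, no algorithm for (1.1) guarantees any of the following:*

*(i) $A_E\le\varepsilon c^*$, in time polynomial in the input size and $\log(1/\varepsilon)$;*

*(ii) $A_E$ at most $\Lambda$ times the smallest positive set-up cost paid by an optimal solution, in polynomial time;*

*(iii) $A_E$ at most $\Lambda$ times the Lagrangian duality gap, in polynomial time.*

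Proof: Take a Subset Sum instance with positive integers $w_1,\dots,w_m$ and an integer target $0<t\le\sum_iw_i$. Let $U=\max\{2,w_1,\dots,w_m\}$. Create generators with $u_i=w_i$, $a_i=0$, $b_i=1-1/w_i$ and $c_i=1$. Add a generator with $u_0=1$, $a_0=b_0=0$ and $c_0=1/(2\Lambda U)$. Let $d=t+1$.

A feasible solution with $x_0=0$ costs at least $t+1$. One with $x_0>0$ costs

$$t+c_0+\sum_{i:\,x_i>0}\frac{u_i-x_i}{u_i},$$

and its unused capacity $\sum_{i:x_i>0}(u_i-x_i)$ is a nonnegative integer. Hence $f^*=t+c_0$ on yes-instances and $f^*\ge t+c_0+1/U$ on no-instances. Any algorithm with $A_E<1/U$ on yes-instances thus decides Subset Sum.

On a yes-instance, $c^*=1$ and every optimal solution pays $c_0$. The duality gap is zero, because the multiplier $\lambda=1$ has dual value $t+c_0$. Each of (i), with $\varepsilon=1/(2U)$, (ii) and (iii) therefore gives $A_E<1/U$. □

## 5 Conclusions

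The bounds (1.2) are tight for the algorithm of [9], but they are not a limit for $\mathcal O(n\log n)$ algorithms. For problem (1.1), the error can be reduced to any fraction $\varepsilon$ of the largest set-up cost that an optimal solution pays, and the extra time is a polynomial in $1/\varepsilon$ alone. This guarantee does not depend on the size of the variable costs, and it implies a relative error of at most $\varepsilon$.

The results are theoretical, and no computational experiments are reported. Two questions remain open: (i) whether $\kappa$ can be brought close to the exponents known for the knapsack problem, and (ii) whether the same running time is possible for general convex generation costs, for which the curvature bounds used in Theorem 1 are not available.
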